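# Monotone integrands, scrambled nets, and sharp variance bounds in large bases

Claude

*Autonomous unpublished manuscript*

Lemieux proved that a scrambled $(0,m,2)$-net integrates every coordinatewise monotone function with variance at most that of Monte Carlo. We extend this theorem to every fixed dimension $s\ge3$, for bases $b$ that are large in terms of $s$. Put $m_*=((s-1)!\,b/(s-2)^2)^{1/(s-1)}$. As $b\to\infty$, the inequality holds with constant $1$ for $m\le(1-o(1))m_*$, and it holds for all $m$ with constant $1+b^{-(1-o(1))m_*}$. Both the threshold and the exponent are asymptotically sharp. The constant previously available was Owen's $(b/(b-1))^{s-1}$, which exceeds $1$ by a term of order $1/b$. We also show that the base must be large relative to the dimension: for prime powers $b\ge s-1$, monotone indicator functions attain Owen's constant up to a factor $1-6/\sqrt b$ as $m\to\infty$.

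*Key words:* scrambled nets, monotone functions, variance reduction, gain coefficients, negative dependence

---

## 1. Introduction.

Randomized quasi-Monte Carlo methods estimate the integral $I(f)$ of a square-integrable function over $[0,1)^s$ by an average
$$\hat\mu_n=\frac1n\sum_{i=1}^nf(\mathbf U_i)$$
over dependent, uniformly distributed points. Independent points give the Monte Carlo (MC) variance $\sigma^2/n$, where $\sigma^2$ is the variance of $f$. It is useful to know when dependence cannot increase this variance. Latin hypercube sampling has that guarantee for functions that are *monotone*, by which we always mean monotone in each coordinate [5].

For scrambled $(0,m,s)$-nets in base $b$, with $n=b^m$, the question is measured by
$$R(b,m,s)=\sup\left\{\frac{\mathrm{Var}(\hat\mu_n)}{\sigma^2/n}:\ f\text{ monotone},\ 0<\sigma^2<\infty\right\}.$$
Owen's bound for all square-integrable functions [7] gives
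$$R(b,m,s)\le\left(\frac b{b-1}\right)^{s-1}.\tag{1}$$
Lemieux [4, Prop. 12] lowered the constant to $1$ for $s=2$. Her proof uses conditional negative quadrant dependence, which she showed to fail for $s=3$ [4, Prop. 11].

Later work reached higher dimensions by changing the class of integrands. Wiart, Lemieux and Dong [10] proved negative orthant dependence for all $s$. This gives the constant $1$ for bounded *quasi-monotone* functions, whose mixed increments of every order are nonnegative; see also [12]. Wiart and Wong [11] obtained the constant $1$ for functions with a prescribed decay of their Walsh coefficients. For merely monotone functions, we know of no proved bound in the literature that improves (1) uniformly in $m$ when $s\ge3$.

Our goal is to determine $R(b,m,s)$ asymptotically. For fixed $s\ge3$ and large $b$, the answer is governed by
$$m_*=\left(\frac{(s-1)!\,b}{(s-2)^2}\right)^{1/(s-1)}.$$
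Theorem 1 shows that Lemieux's inequality holds unchanged until $m$ reaches about $m_*$, and fails afterwards. It also shows that, for prime powers $b\to\infty$,
$$\sup_mR(b,m,s)=1+b^{-(1+o(1))m_*}.$$
The excess of order $1/b$ in (1) is thus replaced by one smaller than every power of $1/b$. Theorem 2 treats dimensions comparable to the base, where monotonicity gives asymptotically no improvement on (1). The assertion in [2] that orthant dependence yields the constant $1$ for monotone functions in all dimensions therefore needs a stronger hypothesis, such as quasi-monotonicity.

Section 2 collects notation and known variance formulas. Section 3 splits a monotone function into two parts and estimates each part and their interaction. Sections 4 and 5 prove the two theorems, and Section 6 lists open questions. One technical estimate is proved in the appendix.

## 2. Background and notation.

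### 2.1. Cells and digits.

Let $\mathbb N=\{0,1,\dots\}$ and $\beta=1-1/b$. For $k\in\mathbb N^s$, let $|k|$ be the sum of its entries and $r(k)$ the number of nonzero entries. We write $l<k$ if $l\le k$ coordinatewise and $l\ne k$. The unit vectors are $e_j$, and $\mathbf 1=(1,\dots,1)$. Norms and inner products are those of $L^2$, and null sets are ignored.

A *$k$-cell* is a $b$-adic elementary interval with sides $b^{-k_j}$, and $B_k$ is the $k$-cell at the origin. Let $E_k$ denote averaging over $k$-cells. The operators
$$\Delta_k=\sum_{e\in\{0,1\}^s,\ e\le k}(-1)^{|e|}E_{k-e}$$
are mutually orthogonal projections, and $E_k=\sum_{l\le k}\Delta_l$.

Let $\gamma_j(x,y)$ be the number of initial base-$b$ digits shared by $x_j$ and $y_j$. The set $D_i=\{(x,y):\gamma(x,y)=i\}$ has volume $\beta^sb^{-|i|}$. We call $\iota(x)=\gamma(x,0)$ the *depth* of $x$. We have
$$\langle E_k\varphi,E_k\psi\rangle=b^{|k|}\iint_{\gamma\ge k}\varphi(x)\psi(y).\tag{2}$$

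Put $N_\ell(i)=\#\{k\le i:|k|=\ell\}$. For $|i|\ge\ell$,
$$N_\ell(i)\le\binom{a+s-1}{s-1}\le(a+1)^{s-1},\qquad a=\min(\ell,|i|-\ell).\tag{3}$$
For $\ell\ge1$ we use an inclusion–exclusion identity of the kind familiar from Smolyak's construction [8]:
$$1[|i|\ge\ell]=\sum_{c=0}^{s-1}(-1)^c\sum_{k\le i,\ |k|=\ell+c}\binom{r(k)-1}{c}.\tag{4}$$
It holds because the mixed backward difference of $1[|k|\ge\ell]$, at a point with $|k|=\ell+c$, equals $\sum_{a\le c}(-1)^a\binom{r(k)}a=(-1)^c\binom{r(k)-1}c$.

Finally, if $\varphi$ is nonincreasing and $\psi$ is nondecreasing in every coordinate, Harris's correlation inequality [3] gives
$$\langle E_k\varphi,E_k\psi\rangle\le I(\varphi)I(\psi).\tag{5}$$

### 2.2. Scrambled nets.

A $(0,m,s)$-net in base $b$ has exactly one point in each $k$-cell with $|k|=m$. Such nets exist for all $m$ when $b\ge s-1$ is a prime power [1, 6]. As in [4, 10], a scrambling sends each pair of points lying in $D_i$ to a uniformly distributed pair in $D_i$. Owen's nested uniform scrambling is an example.

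Let $(\mathbf U,\mathbf U')$ be a random pair of distinct points of the scrambled net. Define
$$Q(\varphi,\psi)=-(n-1)\,\mathrm{Cov}(\varphi(\mathbf U),\psi(\mathbf U')),\qquad Q(f)=Q(f,f).$$
Then
$$n\,\mathrm{Var}(\hat\mu_n)=\sigma^2-Q(f).\tag{6}$$
The form $Q$ is invariant under each reflection $x_j\mapsto1-x_j$. For $|k|\ge m$ we have $Q(1_{B_k})=(n-1)b^{-2|k|}$. Letting $|k|\to\infty$ shows that $R(b,m,s)\ge1$ always.

For $1\le r\le s$ and integer $c$, set
$$w_r(c)=\beta^{1-r}\sum_{j\ge\max(c,0)}\binom{r-1}j(-1/b)^j.$$
Thus $w_r(c)=1$ for $c\le0$, and $w_r(c)=0$ for $c\ge r$. For fixed $s$,
$$w_r(c)=\binom{r-1}c(-1/b)^c+O(b^{-c-1}),\qquad0\le c<s.\tag{7}$$

**Lemma 1 (Based on [7, 10, 11]).** *For square-integrable $\varphi,\psi$,*
$$Q(\varphi,\psi)=\sum_{k\ne0}w_{r(k)}(|k|-m)\langle\Delta_k\varphi,\Delta_k\psi\rangle,\tag{8}$$
$$Q(\varphi,\psi)=n\iint w_s(m-|\gamma|)\,\varphi(x)\psi(y)-I(\varphi)I(\psi).\tag{9}$$

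*Proof.* Formula (8) is Owen's expansion [7], in the form given in [11, Thm. 10]. The numbers $1-w_{r(k)}(|k|-m)\ge0$ are his gain coefficients.

For (9), let $c=m-|i|$. By [10, Lemma 3.4], each point of the net has
$$\sum_{j=0}^s(-1)^j\binom sj\max(b^{c-j},1)=\beta b^c\sum_{0\le j<c}\binom{s-1}j(-1/b)^j$$
partners with $\gamma=i$. Dividing by $(n-1)\beta^sb^{-|i|}$ shows that $(\mathbf U,\mathbf U')$ has density $n(1-w_s(c))/(n-1)$ on $D_i$. □

In the terminology of [4], the region $|\gamma|\ge m$ in (9) accounts for the volume loss. The leading density inflation occurs at $|\gamma|=m-1$.

## 3. Splitting a monotone function.

Fix $s\ge3$ and $0<\varepsilon<1$, and let $m\ge2$. In this section and the appendix, the constants in $\lesssim$ and $O(\cdot)$, and constants called $C$, depend only on $s$. The notation $o(\cdot)$ refers to $b\to\infty$ and is **uniform in $m$ and $f$**. We take $b$ large, and put
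$$L=\lfloor(1-\varepsilon/2)m_*\rfloor,\qquad W=\binom{L+s}{s-1}.$$
Then
$$(s-2)^2W/b\le1-\varepsilon/2,\qquad L^{s-2}=o(b).\tag{10}$$

After reflections and centering, we may assume that $f$ is nonincreasing in every coordinate and that $I(f)=0$. Write $\varphi^\vee(x)=\varphi(\mathbf 1-x)$. The functions $h=f_+$ and $h'=(f_-)^\vee$ are nonnegative and nonincreasing, and they have the same integral $\nu$. Let
$$\Omega=\{x:|\iota(x)|>m\},\qquad d=h1_\Omega,\qquad g=h-d,$$
and define $d',g'$ from $h'$ in the same way. Then
$$f=v+u,\qquad v=d-d'^\vee,\qquad u=g-g'^\vee.$$
We call $v$ the *deep part* and $u$ the *shallow part*. The function $d$ is nonincreasing, but $g$ need not be. Replacing $f$ by $-f^\vee$ exchanges primed and unprimed functions, so an estimate for one applies to the other.

### 3.1. The deep part.

Define the following quantities, which are zero for $\ell<0$:
$$\pi_\ell=n\iint_{|\gamma|=\ell}\big(d(x)d(y)+d'(x)d'(y)\big),\qquad G_\ell=\sum_{|k|=\ell}\big(\|E_kd\|^2+\|E_kd'\|^2\big).$$
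Also put
$$J=\sum_{\ell\ge m}\pi_\ell,\qquad\tau=1[m>L]\sum_{a>L}(a+2)^s\pi_{m+a},\qquad X=J+\tau.$$
Let $d_k=d\,(1-1_{B_{k+2\cdot\mathbf 1}})$, and define $d'_k$ likewise.

**Lemma 2.**

(a) *We have $G_\ell\le(s^2/b)G_{\ell+1}$ for $\ell\le m$, and $G_{\ell+1}\le sbG_\ell$ for $\ell\ge0$. Moreover, $G_m\le(m+1)^{s-1}J$ and $G_m\lesssim bX$.*

(b) *For $m-1\le\ell\le m+s$, we have $\sum_{|k|=\ell}\|E_kd_k\|^2=o(b^{\ell-m+1}X)$.*

(c) *We have $G_{m-1}\le(W/b)J+o(X)$ and $Q(d)+Q(d')\ge J-o(X)$.*

(d) *We have $\tau\lesssim L^{2s}b^{-L}\sigma^2$.*

*Proof.* (a) Let $|k|\le m$. A point of $\Omega$ has $\iota_j>k_j$ for some $j$. It therefore lies in the lowest of the $b$ slabs into which direction $j$ divides its $k$-cell. By the Cauchy–Schwarz inequality, every $\varphi\ge0$ supported in $\Omega$ satisfies
$$\|E_k\varphi\|^2\le\frac sb\sum_j\|E_{k+e_j}\varphi\|^2.\tag{11}$$
For any $k$, any $k$-cell $K$ and any $\varphi\ge0$, we also have
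$$\int_K(E_{k+e_j}\varphi)^2\le b\int_K(E_k\varphi)^2.\tag{12}$$
Summing gives the first two claims. By (2),
$$G_\ell=b^\ell\iint N_\ell(\gamma)\big(d(x)d(y)+d'(x)d'(y)\big).\tag{13}$$
Now (3) gives $G_m\le(m+1)^{s-1}J$ and $G_m\le WJ+\tau\lesssim bX$.

(b) First let $\ell\ge m$. We use
$$d_k\le\sum_jd\,1[|\iota_j-k_j|\le1]+\sum_jd\,1[\iota_j\le k_j-2].$$
Apply (2) to a term of the first kind and sum over $|k|=\ell$. Only pairs with $|\gamma|\ge m$ are counted. For each pair, $k_j$ has at most three possible values, so the pair is counted $O(L^{s-2})$ times if $m\le L$ or $|\gamma|\le m+L$. The remaining pairs are covered by $\tau$, by (3). These terms contribute $O(b^{\ell-m}L^{s-2}X)$.

A term of the second kind is supported on $x_j\ge b^{1-k_j}$. There, monotonicity gives
$$E_kd(x)\le E_{k-e_j}d(x-b^{1-k_j}e_j).$$
These terms contribute $O(G_{\ell-1})=O(b^{\ell-m}X)$. By (10), the claim holds for $\ell\ge m$. The case $\ell=m-1$ follows from (11), since $d_k\le d_{k+e_j}$.

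(c) The two points of a pair in $D_i$ cannot both lie in $B_{i+2\cdot\mathbf 1}$. Hence
$$\pi_{m-1}\le2b\sum_{|i|=m-1}\big(\langle E_id_i,E_id\rangle+\langle E_id'_i,E_id'\rangle\big)=o(bX),$$
by (b) and $G_{m-1}\lesssim X$. From (3) and (13) we get $bG_{m-1}\le\pi_{m-1}+WJ+\tau$, which proves the first claim. By (7) and (9),
$$Q(d)+Q(d')\ge J-C\sum_{c=1}^{s-1}b^{-c}\pi_{m-c}-G_0.$$
The term $c=1$ is $o(X)$. For $c\ge2$ we have $b^{-c}\pi_{m-c}\le G_{m-c}\lesssim X/b$. Also $G_0\lesssim X/b$, since $m\ge2$.

(d) The inequality $\|E_k\varphi\|^2\le\|\Delta_k\varphi\|^2+\sum_{j:k_j>0}\|E_{k-e_j}\varphi\|^2$ gives $G_m\le\sigma^2+sG_{m-1}$. By (a), $G_m\le2\sigma^2$. Expanding each $E_k$ into the $\Delta_l$ now yields
$$G_{m+a}\le(a+1)^s\sigma^2+\sum_{c\ge1}(a+c+1)^sG_{m-c}\lesssim(a+1)^s\sigma^2.$$
Since $\pi_{m+a}\le b^{-a}G_{m+a}$, summing over $a>L$ proves (d). □

### 3.2. The shallow part.

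Put
$$V=\sum_{0<|k|<m}\|\Delta_ku\|^2,\qquad V_m=\sum_{|k|=m}\|\Delta_ku\|^2,\qquad S=X+V+V_m.$$
All errors will be measured against $S$. We first control the means.

**Lemma 3.** *We have $\nu^2\lesssim S$ and $(m+1)^s\,\nu\,(I(d)+I(d'))=o(S)$.*

*Proof.* Let $f_j$ be the average of $f$ over all coordinates but the $j$th. If coordinate $j$ of a uniform point is resampled, monotonicity shows that the mean absolute changes in $f$ and in $f_j$ are equal. Resampling the coordinates in turn gives $2\nu=\|f\|_1\le2\sum_j\|f_j\|_1$.

The function $F(t)=\int_0^tf_j$ is concave and vanishes at $0$ and $1$. With $t_0=\lfloor b/2\rfloor/b\in[1/3,1/2]$,
$$\|f_j\|_1=2\max F\le6F(t_0)\le6\|\Delta_{e_j}f\|.$$
Thus $\nu^2\lesssim V+G_1$. Lemma 2(a) gives $G_\ell\le(s^2/b)^{m-\ell}(m+1)^{s-1}J$ for $\ell\le m$. Taking $\ell=1$ proves the first claim. Taking $\ell=0$ proves the second, since $G_0=I(d)^2+I(d')^2$. □

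Fix $\theta\in(0,1/2)$, sufficiently small in terms of $s$, and let $T=\lfloor\theta b\rfloor\ge2$. Let $\chi_k$ be the indicator of $\{x:x_j<Tb^{-k_j}\text{ for all }j\}$, and put $A_k=\|\chi_kE_kg\|^2$. Write
$$\sum\nolimits^*a_k=\sum_{0<|k|<m+s}b^{-(|k|-m)_+}a_k.$$
The next lemma says that $\Delta_ku$ is close to the nonnegative function $E_kg$ near the origin, and that $\Delta_kg$ is negligible elsewhere when $|k|>m$.

**Lemma 4.**

(a) *We have $\sum^*A_k\lesssim S$ and $\sum^*\|\chi_k(\Delta_ku-E_kg)\|^2\lesssim\theta S$.*

(b) *For fixed $\theta$ and $1\le c<s$, we have $\sum_{|k|=m+c}\|(1-\chi_k)\Delta_kg\|^2=o(b^cS)$.*

*Proof.* Part (b) is proved in the appendix. For (a), let $\mathcal A=\sum_{|k|\le m}A_k$. By (12), $A_{k+e_j}\le bA_k$, so $\sum^*A_k\lesssim\mathcal A$.

The difference $\Delta_ku-E_kg$ is a signed sum of the functions $E_{k-e}g$ with $e\ne0$ and the functions $E_{k-e}g'^\vee$. If $e_j=1$, then in direction $j$ the cutoff $\chi_k$ keeps at most a fraction $\theta$ of the first $(k-e)$-cell. Hence
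$$\|\chi_kE_{k-e}g\|^2\le\theta A_{k-e}\qquad(e\ne0).$$
Each side of a $(k-e)$-cell meeting the support of $\chi_k$ is either $[0,1)$ or contained in $[0,1/2]$. Since $0\le g'^\vee\le f_-$ and $f_-$ is nondecreasing, we have $0\le E_{k-e}g'^\vee\le2^s\nu$ on that support. Also
$$\sum_{k\ne0}\|\chi_k\|^2=(1+T/(b-1))^s-1\lesssim\theta.$$
The second sum in (a) is therefore $O(\theta(\mathcal A+\nu^2))$. Consequently
$$\mathcal A\le\nu^2+2(V+V_m)+C\theta(\mathcal A+\nu^2).$$
For small $\theta$, Lemma 3 gives $\mathcal A\lesssim S$, and both claims follow. □

**Proposition 1.** *With $\kappa=(s+1)^{1-s}$, we have $Q(u)\ge V+\kappa V_m-o(S)$.*

*Proof.* For $k\ne0$ the cutoffs $\chi_k$ and $\chi_k^\vee$ have disjoint supports. Write
$$\|\Delta_ku\|^2=\|\chi_k\Delta_ku\|^2+\|\chi_k^\vee\Delta_ku\|^2+\rho_k,$$
where
$$0\le\rho_k\le2\|(1-\chi_k)\Delta_kg\|^2+2\|(1-\chi_k)\Delta_kg'\|^2.$$
Insert this into (8) for $|k|\ge m$. By (7) and Lemma 4(b), the terms $\rho_k$ with $|k|>m$ contribute $o(S)$. Those with $|k|=m$ have weight $1$.

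By (7), Lemma 4(a) and the Cauchy–Schwarz inequality, the terms $\|\chi_k\Delta_ku\|^2$ contribute $H+O((\sqrt\theta+1/b)S)$, where
$$H=\sum_{c=0}^{s-1}(-1/b)^c\sum_{|k|=m+c}\binom{r(k)-1}cA_k.$$
Let $\tilde\gamma(x,y)$ be the coordinatewise largest $k\le\gamma(x,y)$ with $\chi_k(x)=1$. Then $A_k=b^{|k|}\iint_{\tilde\gamma\ge k}g(x)g(y)$. Using (4),
$$H=n\iint_{|\tilde\gamma|\ge m}g(x)g(y),\qquad\sum_{|k|=m}A_k=n\iint N_m(\tilde\gamma)\,g(x)g(y).$$
We have $\tilde\gamma\le\iota(x)+\mathbf 1$, so $|\tilde\gamma|\le m+s$ wherever $g(x)\ne0$. By (3) and Lemma 4(a),
$$H\ge\kappa\sum_{|k|=m}A_k\ge\kappa\sum_{|k|=m}\|\chi_k\Delta_ku\|^2-C\sqrt\theta\,S.$$
The same argument applies to $\chi_k^\vee$. Thus $Q(u)\ge V+\kappa V_m-C\sqrt\theta\,S-o(S)$ for every small fixed $\theta$. Since $S$ does not depend on $\theta$, the result follows. □

### 3.3. Interaction between the two parts.

The factor $s-2$ in $m_*$ arises here. Density inflation enters with weight $s-1$, and volume loss cancels one unit of it.

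**Proposition 2.** *We have $Q(d,g)+Q(d',g')\ge-(s-2)\sqrt{G_{m-1}V}-o(S)$.*

*Proof.* Let $M_i(\varphi,\psi)$ be the average of $\varphi(x)\psi(y)$ over $D_i$. For nonnegative functions, (2) gives
$$0\le M_i(\varphi,\psi)\le\beta^{-s}\langle E_i\varphi,E_i\psi\rangle.$$
Put $Y_\ell=\sum_{|i|=\ell}\big(M_i(d,g)+M_i(d',g')\big)$. In (9), discard the nonnegative terms with $|\gamma|>m$. By (7) and Lemma 3,
$$Q(d,g)+Q(d',g')\ge\beta^sY_m-(s-1+O(1/b))Y_{m-1}-C\sum_{c=2}^{s-1}Y_{m-c}-o(S).\tag{14}$$

We first bound $Y_\ell$ from above for $\ell<m$. Since $g\le h$ and $g'\le h'$, (5) and Lemma 3 give
$$\sum_{|i|\le m}\big(\langle E_id,E_ih'^\vee\rangle+\langle E_id'^\vee,E_ih\rangle\big)=o(S),\tag{15}$$
and the same bound with $g,g'$ in place of $h,h'$. Therefore
$$\beta^sY_\ell\le\sum_{|i|=\ell}\langle E_iv,E_iu\rangle+o(S)=\sum_{|i|=\ell}\sum_{l\le i}\langle\Delta_lv,\Delta_lu\rangle+o(S).$$
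Each $l$ with $|l|=m-a$ occurs at most $(a+1)^s$ times. Also $\sum_{|l|\le m}\|\Delta_lu\|^2\lesssim S$, because $|I(u)|\le\nu$. By Lemma 2(a), the terms with $a\ge2$ contribute at most
$$C\sum_{a\ge2}(a+1)^s\sqrt{G_{m-a}S}\lesssim b^{-1/2}S.\tag{16}$$
For $a=1$, use $\|\Delta_lv\|^2\le\|E_lv\|^2\le\|E_ld\|^2+\|E_ld'\|^2$. We obtain
$$Y_{m-1}\le\sqrt{G_{m-1}V}+o(S)\lesssim S,\qquad Y_{m-c}=o(S)\quad(c\ge2).\tag{17}$$

Next we bound $Y_m$ from below. Let $|i|=m-1$ and $x\in B_{i+2\cdot\mathbf 1}$. For $l\in\{i,i+e_1\}$, the condition $\gamma(x,y)=l$ is equivalent to $\iota(y)=l$. On both sets $\{\iota=l\}$ we have $g=h$. By monotonicity, the average of $h$ over $\{\iota=i+e_1\}$ is at least its average over $\{\iota=i\}$. Hence
$$M_{i+e_1}(d,g)\ge M_{i+e_1}(d-d_i,g)\ge M_i(d,g)-M_i(d_i,g).$$
By (15), and since $0\le d_i\le d$,
$$\beta^s\sum_{|i|=m-1}M_i(d_i,g)\le\sum_{|i|=m-1}\Big(\|E_id_i\|\,\|\Delta_iu\|+\sum_{l<i}\|E_ld\|\,\|\Delta_lu\|\Big)+o(S).$$
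This is $o(S)$ by Lemma 2(b) and (16). The primed terms are treated in the same way, so $Y_m\ge Y_{m-1}-o(S)$. Substituting this and (17) into (14) completes the proof. □

## 4. Variance bounds in fixed dimension.

**Theorem 1.** *Let $s\ge3$ and $0<\varepsilon<1$. There is $b_0(s,\varepsilon)$ such that the following statements hold for every $b\ge b_0(s,\varepsilon)$ and every $m\ge1$ for which a $(0,m,s)$-net in base $b$ exists.*

(i) *If $m\le(1-\varepsilon)m_*$, then every square-integrable monotone $f$ satisfies*
$$\mathrm{Var}(\hat\mu_n)\le\sigma^2/n.$$

(ii) *For all $m$, every such $f$ satisfies*
$$\mathrm{Var}(\hat\mu_n)\le\big(1+b^{-(1-\varepsilon)m_*}\big)\,\sigma^2/n.$$

(iii) *If $m\ge(1+\varepsilon)m_*$, then $R(b,m,s)>1$.*

(iv) *If $m\ge s\,m_*$, then $R(b,m,s)\ge1+b^{-(1+\varepsilon)m_*}$.*

*Proof of (i) and (ii).* For $m=1$, pairs of points have the same law as in Latin hypercube sampling, and the claims follow from [5]. Let $m\ge2$ and use the splitting of Section 3. By bilinearity and reflection invariance,
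$$Q(f)=Q(u)+Q(d)+Q(d')+2Q(d,g)+2Q(d',g')-2Q(d,h'^\vee)-2Q(d'^\vee,g).$$
We have $|w_s(m-|\gamma|)|\lesssim\sum_{c=0}^{s-1}b^{-c}N_{m-c}(\gamma)$. Hence (2), (9) and (15) show that $Q(d,h'^\vee)+Q(d'^\vee,g)\le o(S)$. Lemma 2(c), Propositions 1 and 2, and (10) now give
$$\begin{aligned}Q(f)&\ge J+V+\kappa V_m-2\sqrt{(1-\varepsilon/2)JV}-o(S)\\&\ge\frac\varepsilon4(J+V)+\kappa V_m-o(J+V+V_m+\tau).\end{aligned}$$
Thus $Q(f)\ge-\tau$ for large $b$, uniformly in $m$ and $f$.

In case (i) we have $m\le L$, so $\tau=0$. In general, Lemma 2(d) gives $\tau\le b^{-(1-\varepsilon)m_*}\sigma^2$ for large $b$. Both claims follow from (6). □

*Proof of (iii) and (iv).* We add a spike at the origin to the indicator of a union of boxes. Let $\eta=\varepsilon/(2s)$ and $L'=\lceil(1+\eta)m_*\rceil$. For (iii), take $k=m\mathbf 1$. For (iv), take $k$ with $|k|=m+L'$ and all $k_j\ge L'+2$; this is possible for large $b$ because $m\ge s\,m_*$.

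Put $N=N_{m-1}(k)$. As $b\to\infty$, we have $N\sim m^{s-1}/(s-1)!$ in the first case and $N\sim L'^{\,s-1}/(s-1)!$ in the second. In both cases, uniformly in the permitted $m$,
$$(s-2)^2N/b\ge(1+\eta)^2-o(1),\qquad N_{m-1+c}(k)\sim N\quad(0\le c<s).$$
Moreover, all but $o(N)$ of the vectors $l\le k$ with $|l|=m$ have $r(l)=s$. Define
$$\delta=b^{|k|}1_{B_k},\qquad A=\bigcup_{l\le k,\ |l|=m-1}B_l.$$
Both $\delta$ and $1_A$ are nonincreasing.

Let $l\le k$. If one point of the net lies in $B_k$, exactly $(b^{m-|l|}-1)_+$ other points lie in $B_l$. Therefore
$$Q(\delta)=n-1,\qquad Q(\delta,1_{B_l})=\min(1,b^{m-|l|})-b^{-|l|}.$$
Apply (4), with $\ell=m-1$, to the coordinatewise minimum of $\iota(x)$ and $k$. This expands $1_A$ in the functions $1_{B_l}$ and gives
$$Q(\delta,1_A)=N-\sum_{l\le k,\ |l|=m}(r(l)-1)+O(N/b)-\mathrm{Vol}(A)\le-(s-2-o(1))N.$$
By (6), $Q(1_A)\le\mathrm{Vol}(A)\le Nb/n$. The monotone function $f=\delta+(s-2)(n/b)1_A$ thus satisfies
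$$Q(f)\le n\left(1-(1-o(1))\frac{(s-2)^2N}b\right)\le-\eta n$$
for large $b$. This proves (iii).

In case (iv) we have $N=O(b)$, so $\sigma^2\le2b^{m+L'}+O(n)\le3nb^{L'}$. Hence
$$R(b,m,s)-1\ge\eta\,b^{-L'}/3\ge b^{-(1+\varepsilon)m_*}$$
for large $b$. □

**Remark 1.** For each fixed $m$ and $s$, part (i) gives Lemieux's inequality in all sufficiently large bases. For $s=3$ the threshold is $m_*=\sqrt{2b}$. Below it, the inequality holds even though the conditional dependence property used in [4] fails.

## 5. Dimension comparable to the base.

Theorem 1 requires $b$ to be large in terms of $s$. We now show that some such restriction is necessary. The construction borrows the checksum of the Varshamov–Tenengolts codes [9] and applies it to the depth vector.

**Theorem 2.** *Let $b$ be a prime power and $1\le s\le b+1$. There are monotone indicator functions $f_m$ whose scrambled $(0,m,s)$-net estimators satisfy*
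$$\liminf_{m\to\infty}\frac{\mathrm{Var}(\hat\mu_n)}{\sigma^2/n}\ge\Big(1-\frac6{\sqrt b}\Big)\Big(\frac b{b-1}\Big)^{s-1}.$$

*Proof.* Suppose first that $s=pq$, with $p\ge3$ prime. Put $\rho(i)=\sum_jj\,i_j\bmod p$, and let $f=f_m=F\circ\iota$, where
$$F(i)=1[|i|\ge m+2]+1[|i|=m+1,\ \rho(i)=0].$$
The function $F$ is nondecreasing, so $f$ is nonincreasing.

Let $K=m^{s-1}/(s-1)!$. As $m\to\infty$, each value of $\rho$ is taken by $(1+o(1))K/p$ vectors with $|i|=m+1$, because moving a unit from $i_1$ to $i_2$ increases $\rho$ by one. The same holds among vectors $i\ge\mathbf 1$. The set $\{\iota=i\}$ has volume $\beta^sb^{-|i|}$, so
$$\sigma^2\le I(f)=(1+o(1))K\beta^sb^{-m-1}\Big(\frac1p+\frac1{b-1}\Big).\tag{18}$$

For $l\ge\mathbf 1$ with $|l|=m+1$, let
$$\phi_l=\sum_{e\in\{0,1\}^s}(-1)^{|e|}b^{|l-e|}1_{B_{l-e}}.$$
This function lies in the range of $\Delta_l$, and $\|\phi_l\|^2=\beta^sb^{m+1}$. Moreover,
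$$\langle f,\phi_l\rangle=\beta^s\sum_{e\in\{0,1\}^s}\sum_{i\in\mathbb N^s}(-1)^{|e|}b^{-|i|}F(l-e+i).$$
Write $1[\rho=0]=p^{-1}\sum_{t=0}^{p-1}\omega^{t\rho}$, where $\omega$ is a primitive $p$th root of unity. The term $t=0$ and the first summand of $F$ together contribute a constant $C_0$ independent of $l$. Each $t\ne0$ contributes $\beta^s\omega^{t\rho(l)}\lambda/p$, where $\lambda$ is the constant term of the Laurent expansion at $0$ of
$$\prod_{j=1}^s\frac{1-\omega^{-tj}/z}{1-\omega^{tj}z/b}=\left(\frac{1-z^{-p}}{1-z^p/b^p}\right)^q.$$
Since $q\le b$ and $p\ge3$,
$$|\lambda-1|\le\sum_{a\ge1}\binom qa\binom{q+a-1}ab^{-pa}\le\sum_{a\ge1}(q^2/b^p)^a\le\frac1{b-1}.$$
We have shown that
$$\langle f,\phi_l\rangle=C_0+\beta^s\lambda\big(1[\rho(l)=0]-1/p\big).$$
The mean square of these numbers is at least their variance. Hence
$$\sum_{l\ge\mathbf 1,\ |l|=m+1}\|\Delta_lf\|^2\ge(1+o(1))K\beta^sb^{-m-1}\lambda^2\,\frac1p\Big(1-\frac1p\Big).$$
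Each of these components has gain coefficient $1-w_s(1)=\beta^{1-s}$, and all gain coefficients are nonnegative. With (18), this gives
$$\liminf_{m\to\infty}\frac{\mathrm{Var}(\hat\mu_n)}{\sigma^2/n}\ge\beta^{1-s}\,\lambda^2\,\frac{1-1/p}{1+p/(b-1)}.\tag{19}$$

Now let $s$ be arbitrary. The claim is trivial for $b\le36$. Otherwise choose a prime $p\in[\sqrt b,2\sqrt b]$, and note that $\beta^p\ge1-p/b$. If $s<p$, the asserted bound is less than $1$, and the indicators of sufficiently small boxes $B_k$ suffice.

If $s\ge p$, apply the construction to the first $p\lfloor s/p\rfloor$ coordinates. By (19), the relative loss from $\beta^{1-s}$ is at most
$$\frac pb+\frac2{b-1}+\frac1p+\frac p{b-1}\le\frac6{\sqrt b}.\qquad\square$$

Taking $s=b\to\infty$ through the primes, and using (1), gives the best constant over the family of Faure nets [1].

**Corollary 1.** *The supremum of $R(b,m,s)$ over all $m$, $s$ and primes $b\ge s$ is $\mathrm e$. It is unchanged if only monotone indicator functions are allowed.*

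**Example 1.** Take $b=101$, $s=99$ and $p=11$. By (19), for all large $m$ the scrambled net has more than twice the MC variance on a monotone indicator function.

## 6. Conclusion.

In fixed dimension and large base, the two-dimensional theorem of [4] remains exactly true up to an explicit, asymptotically sharp threshold for $m$. Beyond the threshold it fails by an amount smaller than every power of $1/b$. At the other extreme, Theorem 2 shows that $\sup_mR(b,m,s)-1$ is asymptotic to the excess allowed by (1) whenever $s/\sqrt b\to\infty$, with $b\ge s-1$ a prime power.

We have not made $b_0(s,\varepsilon)$ explicit, and Theorem 1 gives no information about small bases. Two questions remain. One is to determine $\sup_mR(b,m,s)$ for small $b$. The other is whether the excess is of smaller order than $s/b$ throughout the range $s=o(\sqrt b)$.

## Appendix

*Proof of Lemma 4(b).* Let $C_l=\prod_j[0,\min(1,b^{1-l_j}))$ and $\tilde A_l=\|1_{C_l}E_l(g+d_l)\|^2$. We claim that
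$$\|(1-\chi_k)\Delta_kg\|^2\lesssim\theta^{-2}\sum_{l<k}b^{1-|k-l|_\infty}\tilde A_l,\tag{20}$$
where $|\cdot|_\infty$ denotes the largest entry. The geometric factor is what makes the estimate uniform in $m$.

Partition the cube into boxes $Z_l$ as follows. Side $j$ is either $[0,\min(1,b^{1-k_j}))$, labelled $l_j=k_j$, or one of the intervals $[b^{-l_j},b^{1-l_j})$ with $1\le l_j<k_j$. Thus $Z_k=C_k$ contains the support of $\chi_k$.

Multiplication by the indicator of a side commutes with the corresponding one-dimensional operators $E_{k_j}$ and $\Delta_{k_j}$. So, to bound the norm of $\Delta_kg$ on $Z_l$, we may keep $\Delta_{k_j}$ in one chosen direction $j$ and replace $\Delta_{k_i}$ by $E_{k_i}$ for all $i\ne j$. This remains valid if $x_j$ is restricted further.

Let $\bar g$ and $\bar h$ be the results of applying these $E_{k_i}$, $i\ne j$, to $g$ and $h$. We view them as functions of $x_j$. We will use two facts:

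- The function $g$ is nonincreasing in $x_j$ on each interval where $\iota_j$ is constant.
- The function $h_{l,j}=h\,1[x_j\ge b^{-l_j-1}]$ is nonincreasing in every coordinate other than $j$, and $h_{l,j}\le g+d_l$.

*The boxes with $l\ne k$.* Choose $j$ with $k_j-l_j=a=|k-l|_\infty$. On $[b^{-l_j},b^{1-l_j})$, the function $\bar g$ is nonincreasing and lies between $0$ and $\bar h(b^{-l_j})$. Its oscillations over the $b$-adic subintervals of length $b^{1-k_j}$ therefore sum to at most $\bar h(b^{-l_j})$. That value is at most the average of $\bar h$ over $[b^{-l_j-1},b^{-l_j})$. Hence
$$\int_{b^{-l_j}}^{b^{1-l_j}}(\Delta_{k_j}\bar g)^2\le b^{1-k_j}\,\bar h(b^{-l_j})^2\le4b^{1-a}\int_0^{b^{-l_j}}\Big(E_{l_j}\big(\bar h\,1[x_j\ge b^{-l_j-1}]\big)\Big)^2.$$
Now integrate over the other coordinates, one at a time. If $l_i=k_i$, side $i$ of $Z_l$ is already that of $C_l$. If $l_i<k_i$, every nonincreasing $\psi\ge0$ satisfies $E_{k_i}\psi(x_i)\le E_{l_i}\psi(x_i-b^{-l_i})$ on side $i$ of $Z_l$, and the shifted side lies in that of $C_l$. It follows that
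$$\|1_{Z_l}\Delta_kg\|^2\le4b^{1-a}\|1_{C_l}E_lh_{l,j}\|^2\le4b^{1-a}\tilde A_l.$$

*The box $Z_k$.* Where $\chi_k=0$ in this box, some $j$ has $k_j\ge1$ and $Tb^{-k_j}\le x_j<b^{1-k_j}$. Put $l=k-e_j$. On this region, $E_{k_j}\bar g$ is at most the average of $\bar h$ over $[b^{-k_j},Tb^{-k_j})$. Thus
$$0\le E_{k_j}\bar g\le\frac b{T-1}E_lh_{l,j},\qquad E_{k_j-1}\bar g=E_lg.$$
So $|\Delta_{k_j}\bar g|\lesssim\theta^{-1}E_l(g+d_l)$ there, and the region contributes $O(\theta^{-2}\tilde A_{k-e_j})$. This proves (20).

*Summation.* In a direction $j$ with $l_j\ge1$, the box $C_l$ has $b$ cells, and $\chi_l$ keeps the first $T$ of them. The values of $E_lg$ on the last $b-1$ cells are nonincreasing, because these cells have the same depth $\iota_j$. Comparing sums in each direction in turn gives
$$\|1_{C_l}E_lg\|^2\le\Big(\frac{b-1}{T-1}\Big)^sA_l.$$
Therefore $\tilde A_l\lesssim\theta^{-s}A_l+\|E_ld_l\|^2$.

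For each $l$, we have $\sum_{k>l}b^{1-|k-l|_\infty}\le\sum_{a\ge1}(a+1)^sb^{1-a}\lesssim1$. Summing (20) yields
$$\sum_{|k|=m+c}\|(1-\chi_k)\Delta_kg\|^2\lesssim\theta^{-s-2}\sum_{|l|<m+c}\big(A_l+\|E_ld_l\|^2\big).$$
The terms $A_l$ total $O(b^{c-1}S)$, by Lemmas 3 and 4(a). The terms $\|E_ld_l\|^2$ with $|l|<m$ total $O(X)$, by Lemma 2(a). Those with $m\le|l|<m+c$ total $o(b^cX)$, by Lemma 2(b). The whole sum is thus $o(b^cS)$ for fixed $\theta$. □
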